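\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,array,tabularx,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hg}{\widehat{g}}
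\newcommand{\hs}{\widehat{s}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hj}{{\hat\jmath}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\len}{\mathrm{len}}

\title{Choosing the neighborhood in localized conformal inference for individual treatment effects: a sharp threshold for adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized conformal interval for an individual treatment effect (ITE) needs a bandwidth in every covariate. We determine when these bandwidths can be learned at no cost in rate. The risk of a counterfactual interval is its conditional coverage error plus its deviation from the oracle length. Coverage and length are averaged over the sample, and both errors are measured in root mean square over the covariates. We work in fixed dimension, under unconfoundedness and overlap, with a covariate density bounded above and below and with bounded outcomes that have a regular conditional density. Let the conditional quantiles have H\"older exponents $\beta_1,\dots,\beta_d$, and put $\gamma=(\sum_l1/\beta_l)^{-1}$. With known exponents the minimax risk has order $n^{-\gamma/(\gamma+1)}$. We prove that one procedure can be rate optimal over two classes with $\gamma<\gamma'$ if and only if $\gamma<1/2$. Below the threshold, and for exponents up to a chosen order, a single training-fold rule adapts to all exponents and to irrelevant covariates without a logarithmic loss. It needs no propensity model and keeps finite-sample neighborhood coverage. At and above the threshold we find the exact order of the price of adaptation, for proportional exponent vectors in the last of three regimes. At a single prescribed query there is no range of free adaptation. Upper and lower bounds apply to ITE intervals when one outcome of the query is observed. When neither is observed we obtain upper bounds.
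\end{abstract}

\noindent\textbf{Keywords:} conformal prediction; individual treatment effect; localized calibration; bandwidth selection; oracle inequality; minimax adaptation.

\section{Introduction}
\label{sec:intro}

A prediction interval for the effect $\tau_q=Y_q(1)-Y_q(0)$ of a unit $q$ should be reliable for units that resemble $q$. The conformal intervals of \citet{lei2021} are reliable on average over a population, which leaves room for poor coverage in subgroups. \citet{dt2026} document such failures by computing coverage in covariate slabs, pooled over simulated samples. Their remedy is to calibrate within each treatment arm on a neighborhood of the query, and they bound the resulting loss of coverage by a localization error.

Everything then depends on the neighborhood. A wide one mixes units with different outcome laws. A narrow one gives noisy endpoints, which lengthen the interval on average. \citet{dt2026} take the shape of the neighborhood from forest importance scores, and its size essentially from a minimum number of calibration units. This rule does not estimate the localization error, and it comes with no optimality guarantee. We ask whether any rule can do as well as a statistician who knows how smoothly the outcome law depends on each covariate.

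The usual theory of bandwidth selection does not answer this question. With $N$ units in a neighborhood, an endpoint fluctuates by about $N^{-1/2}$. The fluctuation largely averages out, and it moves the coverage probability and the expected length by only about $1/N$. The right bandwidth therefore has a bias of order $1/N$, far below the noise in any one neighborhood. Rules that balance bias against noise select neighborhoods that are too wide by a power of $n$.

Such a small bias can still be detected by pooling neighborhoods. We fit each candidate twice on independent data, record the local miscoverage of each fit on its own validation sample, and take the inner product of the two records. Bias is common to both records, whereas fitting noise is not. Up to logarithms, this statistic resolves a bias of order $1/N$ when $N\le n^{1/3}$. The lower bounds show that the cube root is a limit for all procedures.

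The paper makes four contributions, all under the regularity conditions of Section~\ref{sec:setup}.
\begin{enumerate}[(1)]
\item A rule that selects one bandwidth per covariate on the training fold and satisfies an oracle inequality for conditional coverage and length (Theorem~\ref{thm:oracle}). The inequality assumes no smoothness in the covariates.
\item A threshold (Corollary~\ref{cor:threshold}). Two H\"older classes with effective smoothness $\gamma<\gamma'$ admit a common rate-optimal procedure exactly when $\gamma<1/2$. If the rougher class has $s$ relevant covariates with common exponent $\beta$, the condition is $\beta<s/2$.
\item The price of adaptation beyond the threshold (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For procedures that are rate optimal at $\gamma'$, the best risk at $\gamma<\gamma'$ has the order
\begin{equation}
\label{eq:psi}
\psi_n(\gamma,\gamma')=
\begin{cases}
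n^{-\gamma/(\gamma+1)}, & \gamma<\tfrac12,\\[2pt]
\bigl(\sqrt{\log n}/n\bigr)^{2\gamma/(4\gamma+1)}, & \tfrac12\le\gamma<\tfrac{\gamma'}2+\tfrac14,\\[2pt]
n^{-\gamma/(\gamma'+1)}, & \tfrac{\gamma'}2+\tfrac14\le\gamma<\gamma'.
\end{cases}
\end{equation}
In the last case the upper bound is for proportional exponent vectors.
\item A contrast with a single prescribed query, where optimality at $\gamma'$ costs a power of $n$ at every $\gamma<\gamma'$ (Proposition~\ref{prop:point}).
\end{enumerate}
Table~\ref{tab:contrib} lists the origin of the main ingredients.

\begin{table}[t]
\footnotesize\centering
\caption{Ingredients and their origin.}\label{tab:contrib}
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Ingredient & Origin & Role here\\
\midrule
Local calibration within arms; passage to ITEs & \citet{dt2026}; \citet{lei2021} & Framework; Corollary~\ref{cor:ite}\\
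Quantile scores calibrated within cells & \citet{romano2019}; \citet{vovk2012}; \citet{leiwasserman2014} & Candidate intervals\\
Coverage identities from the optimality conditions of quantile regression & \citet{gibbs2025} & Leave-one-out form in Lemma~\ref{lem:box}\\
Debiased quadratic statistics; penalized pairwise comparisons & \citet{bickel1988}; \citet{gl2011} & Basis of the new rule in Theorem~\ref{thm:oracle}\\
Sign mixtures; constrained risk inequalities & \citet{ingster1987}; \citet{brown1996} & Tools for Theorem~\ref{thm:lower}\\
The threshold $\gamma=1/2$ and the price \eqref{eq:psi} & --- & New\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the risk. The procedure and its guarantees are in Section~\ref{sec:method}, and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:discussion} discusses limitations. The Appendix contains all proofs.

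\section{Related work}
\label{sec:related}

\subsection{Conformal inference for counterfactuals and ITEs}
\citet{lei2021} calibrate counterfactual intervals with propensity weights and turn them into ITE intervals by subtraction or by a union bound. \citet{dt2026} replace the propensity weights by a kernel around the query. \citet{tao2026} show that ITE sets that are valid under ignorability and overlap alone have infinite expected length, so some restriction on the model is needed. Our smoothness restrictions concern only the outcome law. The propensity score need not be continuous.

\subsection{Localized and conditional conformal prediction}
Informative conditional coverage cannot be guaranteed without assumptions \citep{vovk2012,barber2021}. Local relaxations were developed by \citet{leiwasserman2014}, \citet{guan2023} and \citet{hore2025}, and \citet{gibbs2025} obtain coverage over linear classes of covariate shifts. The closest rate results are those of \citet{conrad2026}. For $\beta\le1$ they bound the realized coverage and length errors of randomly localized intervals by $h^\beta+(nh^d)^{-1/2}$, up to logarithms. With $h$ tuned to a known $\beta$, this is $n^{-\beta/(2\beta+d)}$. They also report a bound of the same form, due to Min et al.\ (2026), for coverage averaged over the sample in the Lipschitz case. \citet{zhou2026} propose a framework for evaluating and selecting conformal predictors by conditional coverage. We study coverage averaged over the sample, for which the stochastic term is $(nh^d)^{-1}$. The resulting rate for known smoothness serves as our yardstick. Our subject is whether that rate survives when the smoothness is unknown.

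\subsection{Adaptation and testing}
That good coverage calls for undersmoothing is familiar for confidence intervals \citep{hall1992}, and lower bounds on bias given variance are due to \citet{low1995} and \citet{derumigny2023}. The form of our selection criterion follows \citet{lepski1990} and \citet{gl2011}. Its test statistic is related to those of \citet{bickel1988}, \citet{zheng1998} and \citet{lee2023}. Here the noise of the fitted predictor must also be removed, which is why we replicate the fit.

The middle rate in \eqref{eq:psi} is the testing rate of \citet{ingster1987}, with the logarithm found by \citet{efromovich1996} for quadratic functionals. Testing rates also govern adaptive $L^2$ confidence sets \citep{robins2006,bull2013}, where adaptation is confined to a factor of two in smoothness. For prediction intervals the answer has a different form: free adaptation over the whole range $\gamma<1/2$, and between no two values above it.

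\section{Setup and targets}
\label{sec:setup}

\subsection{Potential outcomes and the query}

A unit is a vector $(X,T,Y(0),Y(1))$ with law $P$, where $X\in[0,1]^d$, $T\in\{0,1\}$ and $Y(0),Y(1)\in[0,1]$. The data $\calD$ consist of $(X_i,T_i,Y_i)$ for $6n$ independent units, $n\ge3$. The factor six only simplifies the notation for sample splitting. The query $q$ is a further independent unit. Following \citet{dt2026}, we call it \emph{in sample} if $T_q$ and $Y_q$ are revealed, and \emph{out of sample} if only $X_q$ is.

\begin{assumption}[Identification]
\label{ass:id}
$Y=Y(T)$, and $(Y(0),Y(1))$ is independent of $T$ given $X$.
\end{assumption}

Fix an arm $t$ and a level $\alpha\in(0,1)$, and let $\calU=\{\alpha/2,1-\alpha/2\}$. Write $F(\cdot\mid x)$ for the distribution function of $Y(t)$ given $X=x$, and $Q_u(x)$ for its $u$-quantile. The oracle interval is $C^*(x)=[Q_{\alpha/2}(x),Q_{1-\alpha/2}(x)]$, and $\ell(x)$ is its length.

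\begin{assumption}[Overlap and regularity, with constant $A$]
\label{ass:reg}
$X$ has a density $p_X\le A$, and $p(x):=p_X(x)\Prob(T=t\mid X=x)\ge1/A$ on $[0,1]^d$. For every $x$, $F(\cdot\mid x)$ has a density $f(\cdot\mid x)$ that is $A$-Lipschitz on $\R$ and at least $1/A$ on $[1/A,1-1/A]$. Moreover $Q_u(x)\in[2/A,1-2/A]$ for $u\in\calU$.
\end{assumption}

As functions of $x$, the quantities in Assumption~\ref{ass:reg} need only be measurable.

\subsection{Coverage and length across queries}

A \emph{procedure} is a jointly measurable rule that maps $\calD$, $x$ and possibly an independent random seed to a set $\hC(x)\subset\R$. Its coverage and length at $x$ are
\[
\cov(x)=\E\int_{\hC(x)}f(y\mid x)\,dy=\Prob\bigl(Y_q(t)\in\hC(x)\mid X_q=x\bigr),\qquad \len(x)=\E|\hC(x)|,
\]
where $|\cdot|$ is Lebesgue measure. Both expectations run over the whole sample. Thus $\cov$ is the function that underlies slab coverage pooled across replications. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to Lebesgue measure on $[0,1]^d$.

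\begin{definition}[Risk]
The risk and the one-sided risk of a procedure are
\begin{align*}
R(\hC,P)&=\|\cov-(1-\alpha)\|_2+\|\len-\ell\|_2,\\
R^-(\hC,P)&=\int(1-\alpha-\cov)_+\,dx+\Bigl\{\int(\len-\ell)\,dx\Bigr\}_+ .
\end{align*}
\end{definition}

We have $R^-\le R$, and $R^-$ charges only for undercoverage and for excess average length. Upper bounds are proved for $R$ and lower bounds for $R^-$.

\subsection{Smoothness classes}

Let $\beta\in(0,\infty]^d$ have at least one finite entry, and let $L>0$. The class $\calP(\beta)=\calP(\beta,L,A)$ consists of the laws that satisfy Assumptions~\ref{ass:id} and~\ref{ass:reg} and, for both $u\in\calU$ and every coordinate $l$, the following condition. If $\beta_l=\infty$, then $Q_u$ does not depend on $x_l$. Otherwise, with $i=\lceil\beta_l\rceil-1$, the derivative $\partial_l^iQ_u$ exists and is H\"older in $x_l$ with exponent $\beta_l-i$ and constant $L$, whatever the other coordinates. The effective smoothness and the benchmark rate are
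\[
\gamma=\Bigl(\sum_{l=1}^d\frac1{\beta_l}\Bigr)^{-1},\qquad \rho_n(\gamma)=n^{-\gamma/(\gamma+1)} .
\]
A second vector $\beta'$ has effective smoothness $\gamma'$.

\section{Localized conformal inference with a learned neighborhood}
\label{sec:method}

\subsection{Sample splitting and candidate neighborhoods}

Split $\calD$ into parts $\calD_1,\dots,\calD_6$ of size $n$. The first five form the training fold: $\calD_1,\dots,\calD_4$ select the neighborhood and $\calD_5$ fits the score. The calibration fold is $\calD_6$.

A vector $j\in\{0,1,2,\dots\}^d$ defines the partition of $[0,1]^d$ into $m_j=2^{j_1+\dots+j_d}$ congruent boxes with sides $2^{-j_l}$. The neighborhood of a query is the box that contains it. Choosing $j$ therefore sets both the overall bandwidth and the importance of each covariate. Fix an integer $r\ge0$. Let $\calV_j$ be the space of functions that are, on each box, polynomials of degree at most $r$ in each coordinate. Let $\Pi_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto $\calV_j$, and let $\Phi_j(x)$ be the vector of values of an orthonormal basis of $\calV_j$. Our measure of localization error is
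\[
b_j=\sum_{u\in\calU}\|Q_u-\Pi_jQ_u\|_2 .
\]

\subsection{The procedure}
\label{sec:procedure}

The inputs are a constant $\lambda$, a default partition $j_0$, and a candidate set $\calJ\ni j_0$ such that
\begin{equation}
\label{eq:cand}
m_{j_0}\le m_j\le n/(\log n)^2\qquad\text{for all }j\in\calJ .
\end{equation}
The default expresses a prior guess. The choice $j_0=0$ is global calibration.

\begin{enumerate}[(i)]
\item \emph{Fits.} For $s\in\{1,2,5\}$, $j\in\calJ$ and $u\in\calU$, let $\hg^{(s)}_{j,u}$ minimize $\sum\varrho_u(Y_i-g(X_i))$ over $g\in\calV_j$. The sum runs over the arm-$t$ units of $\calD_s$, and $\varrho_u(y)=y(u-\ind\{y<0\})$. Among several minimizers take the one of least $L^2$ norm. This is polynomial quantile regression in each box, as in \citet{chaudhuri1991}.

\item \emph{Replicated validation.} For $s\in\{1,2\}$ and $j,k\in\calJ$, compute
\[
W^{(s)}_{j,k,u}=\frac1n\sum_{i\in\calD_{s+2}}\ind\{T_i=t\}\bigl(\ind\{Y_i\le\hg^{(s)}_{j,u}(X_i)\}-u\bigr)\Phi_k(X_i),
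\qquad
S_{j,k,u}=\bigl\langle W^{(1)}_{j,k,u},W^{(2)}_{j,k,u}\bigr\rangle_+^{1/2}.
\]
The number $S_{j,k,u}$ measures the miscoverage of candidate $j$ that is visible at resolution $k$ and is shared by the two fits.

\item \emph{Selection.} Put
\[
\sigma_k=\frac{\{(m_k+\log n)\log n\}^{1/4}}{\sqrt n},\qquad
\hb_j=\max_{u\in\calU,\;k\in\calJ}\,(S_{j,k,u}-\lambda\sigma_k)_+ .
\]
Let $\hj$ minimize $\hb_j+m_j/n$ over $\calJ$. Ties are resolved by a fixed order that starts with $j_0$.

\item \emph{Calibration.} For a partition $j$ and a point $x$, consider the $N'$ arm-$t$ units of $\calD_6$ in the box of $x$. Let $\hs_u$ be the order statistic of their residuals $Y_i-\hg^{(5)}_{j,u}(X_i)$ of rank $\lfloor u(N'+1)\rfloor$ if $u=\alpha/2$, and of rank $\lceil u(N'+1)\rceil$ if $u=1-\alpha/2$. Ranks $0$ and $N'+1$ stand for $-\infty$ and $+\infty$. Set
\[
\hC_j(x)=\bigl[\hg^{(5)}_{j,\alpha/2}(x)+\hs_{\alpha/2},\ \hg^{(5)}_{j,1-\alpha/2}(x)+\hs_{1-\alpha/2}\bigr]\cap[0,1],
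\]
which is empty if the endpoints cross. Report $\hC=\hC_\hj$.
\end{enumerate}

\subsection{Guarantees}

The first result describes a fixed partition. Its stochastic term is the reciprocal of the local sample size.

\begin{proposition}[A fixed partition]
\label{prop:fixed}
Under Assumptions~\ref{ass:id} and~\ref{ass:reg}, $R(\hC_j,P)\le C(b_j+m_j/n)$ for every $j$, where $C$ depends only on $(A,\alpha,d,r)$.
\end{proposition}

\begin{theorem}[Neighborhood coverage and oracle inequality]
\label{thm:oracle}
Let $\hC$ be the procedure of Section~\ref{sec:procedure}, and suppose that Assumption~\ref{ass:id} holds.
\begin{enumerate}[(i)]
\item Condition on the training fold, and let $B$ be a box of $\hj$ with $P(X\in B,T=t)>0$. A new unit drawn from $P(\,\cdot\mid X\in B,T=t)$ satisfies $\Prob(Y'(t)\in\hC(X'))\ge1-\alpha$.
\item Suppose that Assumption~\ref{ass:reg} also holds. There are $\lambda_0$ and $C$, depending only on $(A,\alpha,d,r)$, such that for all $\lambda\ge\lambda_0$,
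\begin{equation}
\label{eq:oracle}
R(\hC,P)\le C\min\Bigl\{\,b_{j_0}+\frac{m_{j_0}}n,\ \ \min_{j\in\calJ}\Bigl(b_j+\frac{m_j}n+\lambda\sigma_j\Bigr)\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

Up to a constant, the selected interval keeps the bound of Proposition~\ref{prop:fixed} for the default. It attains the bound of every other candidate up to the surcharge $\lambda\sigma_j$. Since $b_j$ is an $L^2$ distance, the inequality is also informative when the conditional scale has jumps.

\begin{remark}[The cube root]
\label{rem:cube}
For $\lambda\ge1$ the surcharge is at most $m_j/n$ as soon as
\[
\frac n{m_j}\le\Bigl(\frac n{2\lambda^4\log n}\Bigr)^{1/3}.
\]
Selection is thus free whenever the best boxes hold fewer than roughly $n^{1/3}$ units. Small boxes are individually noisier, but there are more of them to pool, and the bias to be detected is larger.
\end{remark}

Now run the procedure in both arms. Denote the intervals by $\hC^{[0]},\hC^{[1]}$, their risks by $R_0,R_1$, and the oracle lengths by $\ell_0,\ell_1$.

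\begin{corollary}[ITE intervals in every subgroup]
\label{cor:ite}
Suppose that Assumptions~\ref{ass:id} and~\ref{ass:reg} hold for both arms at the level used. Let $G\subset[0,1]^d$ be any nonrandom measurable set with $\delta=P(X\in G)>0$.
\begin{enumerate}[(a)]
\item For an in-sample query, let $I=\hC^{[1]}(X_q)-Y_q$ if $T_q=0$ and $I=Y_q-\hC^{[0]}(X_q)$ if $T_q=1$. Then
\[
\bigl|\Prob(\tau_q\in I\mid X_q\in G)-(1-\alpha)\bigr|\le\sqrt{A/\delta}\,(R_0+R_1),
\]
and $\E|I|\le\E\,\ell_{1-T_q}(X_q)+\sqrt A\,(R_0+R_1)$.
\item For an out-of-sample query, use level $\alpha/2$ in each arm and let $I=\hC^{[1]}(X_q)-\hC^{[0]}(X_q)$. Then $\Prob(\tau_q\in I\mid X_q\in G)\ge1-\alpha-\sqrt{A/\delta}\,(R_0+R_1)$, and $\E|I|\le\E(\ell_0+\ell_1)(X_q)+\sqrt A\,(R_0+R_1)$.
\end{enumerate}
\end{corollary}

The set $G$ may depend on $P$. In particular, the corollary covers slabs of the unknown conditional average effect and of the unknown propensity score.

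\subsection{Adaptation to unknown smoothness}

For $M\ge1$, let $j(\beta,M)$ be the partition with entries $\lfloor(\gamma/\beta_l)\log_2M\rfloor$. It has between $2^{-d}M$ and $M$ boxes. In the next theorem $\calJ$ consists of all partitions that satisfy \eqref{eq:cand}.

\begin{theorem}[Adaptive rates]
\label{thm:upper}
Let $\lambda\ge\lambda_0$ be fixed, and consider exponent vectors whose finite entries are at most $r+1$.
\begin{enumerate}[(i)]
\item \textup{(No prior guess.)} Take $j_0=0$. For every $\beta$ and $L$,
\[
\sup_{P\in\calP(\beta)}R(\hC,P)=
\begin{cases}
O\bigl(\rho_n(\gamma)\bigr),&\gamma<1/2,\\[2pt]
O\bigl((\sqrt{\log n}/n)^{2\gamma/(4\gamma+1)}\bigr),&\gamma\ge1/2 .
\end{cases}
\]
\item \textup{(A prior guess $\beta'$.)} Take $j_0=j(\beta',n^{1/(\gamma'+1)})$. The maximal risk over $\calP(\beta')$ is $O(\rho_n(\gamma'))$. For every $\beta$ with $\gamma<\gamma'$, the maximal risk over $\calP(\beta)$ is $O(\psi_n(\gamma,\gamma'))$, provided, in the third case of \eqref{eq:psi}, that $\beta$ is proportional to $\beta'$.
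\end{enumerate}
The bounds for $\gamma<1/2$ and the bound for $\calP(\beta')$ also hold with $\lambda=\log n$, a choice that requires no knowledge of $A$.
\end{theorem}

For example, suppose the quantiles are Lipschitz functions of three of the covariates. Then $\gamma=1/3$, and the risk is $O(n^{-1/4})$ without knowledge of the exponent or of which covariates matter.

\section{Limits of adaptation}
\label{sec:lower}

Let $P_0$ be the law under which $X$, $T$, $Y(0)$ and $Y(1)$ are independent, $X$ is uniform, $T$ is a fair coin, and both outcomes have the density $f_0(y)=4\min(y,1-y)$ on $[0,1]$. Throughout this section $A\ge A_0(\alpha)$, a constant large enough for the laws used in the proofs to satisfy Assumption~\ref{ass:reg}. In particular, $P_0$ belongs to every class $\calP(\beta)$.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix $\beta$ and $L$, and let $\hC_n$ be any sequence of procedures. In each of the following statements, the inequality holds for some $c>0$ and all large $n$.
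\begin{enumerate}[(i)]
\item $\sup_{P\in\calP(\beta)}R^-(\hC_n,P)\ge c\,\rho_n(\gamma)$.
\item If $R^-(\hC_n,P_0)=O(\rho_n(\gamma'))$ for some $\gamma'>\gamma$, then $\sup_{P\in\calP(\beta)}R^-(\hC_n,P)\ge c\,\psi_n(\gamma,\gamma')$.
\item If $\sup_{P\in\calP(\beta)}\int\E|\hC_n(x)\triangle C^*(x)|^2dx=O(n^{-2\gamma/(2\gamma+1)})$, then
\[
\sup_{P\in\calP(\beta)}R^-(\hC_n,P)\ge c\,n^{-\gamma/(2\gamma+1)} .
\]
\end{enumerate}
\end{theorem}

The procedures need not be conformal, split the sample or return intervals, and they may know the propensity score. The bounds also hold for in-sample ITE sets that use the factual outcome in an arbitrary way. Indeed, under the laws used in the proof that outcome is an independent random seed, and a set for $\tau_q$ converts into a set for $Y_q(t)$ with the same length and coverage. Part (iii) shows why a new selection rule is needed: a rule that estimates the oracle interval at the usual nonparametric rate misses $\rho_n(\gamma)$ by a power of $n$.

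\begin{corollary}[The threshold]
\label{cor:threshold}
The minimax risk over $\calP(\beta)$ has order $\rho_n(\gamma)$. Given $\beta$ and $\beta'$ with $\gamma<\gamma'$, some sequence of procedures attains the minimax order over both $\calP(\beta)$ and $\calP(\beta')$ if and only if $\gamma<1/2$. Both statements hold for $R$ and for $R^-$.
\end{corollary}

At $\gamma=1/2$ the price is a factor $(\log n)^{1/6}$. For $\gamma>1/2$ it is a power of $n$. In the third case of \eqref{eq:psi}, with proportional exponent vectors, no use of the data improves on the rate of the default partition.

Pooling across queries is essential for the positive half of the corollary. Define the risk at one query by $R_x(\hC,P)=|\cov(x)-(1-\alpha)|+|\len(x)-\ell(x)|$.

\begin{proposition}[A single query]
\label{prop:point}
Fix $x\in[0,1]^d$, $L$, and $\beta$ with finite entries at most $r+1$. For $j=j(\beta,n^{1/(\gamma+1)})$ we have $\sup_{\calP(\beta)}R_x(\hC_j,P)=O(\rho_n(\gamma))$. On the other hand, if a sequence of procedures has $R_x(\hC_n,P_0)=O(\rho_n(\gamma'))$ for some $\gamma'>\gamma$, then for some $c>0$ and all large $n$,
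\[
\sup_{P\in\calP(\beta)}R_x(\hC_n,P)\ge c\min\bigl\{n^{-\gamma/(\gamma'+1)},\ (\log n/n)^{\gamma/(2\gamma+1)}\bigr\}.
\]
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Whether the neighborhood of a localized conformal interval can be learned depends on what is asked of the interval. For one prescribed query, the best rate requires prior knowledge of the effective smoothness. Across queries, and hence for subgroups of fixed mass, the training fold can supply that knowledge when $\gamma<1/2$. This range includes Lipschitz dependence on three or more covariates. For smoother problems the analyst has to choose one effective smoothness at which to be optimal, and \eqref{eq:psi} gives the cost of a guess that is too optimistic.

The results have limits. Coverage is averaged over the sample, and the coverage of one realized interval fluctuates more. The upper bounds are proved for boxes and quantile scores, and we have not extended them to Gaussian or forest kernels. The dimension is fixed: the constants depend on $d$, and the full candidate set can have up to $(1+\log_2n)^d$ elements. For out-of-sample queries we compare with the oracle Bonferroni interval and do not claim that this interval is the shortest valid one. We have not determined whether the third rate in \eqref{eq:psi} is attainable for exponent vectors that are not proportional. Finally, we report no simulations, and the constants have not been optimized for practice.

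\appendix
\section{Proofs}

Until the proof of Theorem~\ref{thm:upper}, the positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $(A,\alpha,d,r)$. They may change between occurrences. Assumption~\ref{ass:reg} gives $f\le A$, because $f$ is $A$-Lipschitz and vanishes outside $[0,1]$. By Assumption~\ref{ass:id}, the outcome of an arm-$t$ unit with covariate $x$ has distribution function $F(\cdot\mid x)$.

We use symmetrization, contraction and the bounded differences inequality \citep{blm2013}, and the standard rules for sub-Gaussian norms \citep[Chapter~2]{vershynin2018}. We also use Talagrand's inequality in the following form \citep{bousquet2002}. Let $\zeta$ be a sum of i.i.d.\ centered random vectors of Euclidean norm at most $B_0$, with $\mathrm{Var}\langle v,\zeta\rangle\le w^2$ for all unit vectors $v$. Then, for a universal $C$ and all $y>0$,
\begin{equation}
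\label{eq:tal}
\Prob\bigl\{\|\zeta\|>C(\E\|\zeta\|+w\sqrt y+B_0y)\bigr\}\le e^{-y}.
\end{equation}

\subsection{One box}

Fix $u\in\calU$ and a box, and rescale the box to the unit cube. The covariate law $\nu$ of its arm-$t$ units has a density between $A^{-2}$ and $A^2$. Let $\phi=(\phi_1,\dots,\phi_K)$, with $K=(r+1)^d$ and $\phi_1=1$, be the orthonormal tensor Legendre basis. Both $\phi$ and its gradient are bounded by $C$. The population loss $\calL(\theta)=\E\varrho_u(Y-\phi(X)^\top\theta)$ is convex, with gradient and Hessian
\[
\Psi(\theta)=\int\phi\,\{F(\phi^\top\theta\mid x)-u\}\,d\nu,\qquad
H(\theta)=\int\phi\phi^\top f(\phi^\top\theta\mid x)\,d\nu .
\]

\begin{lemma}
\label{lem:box}
\begin{enumerate}[(a)]
\item $\calL$ has a unique minimizer $\theta^*$. Moreover $\|\theta^*\|\le C$, and $H(\theta)\succeq cI$ for $\|\theta-\theta^*\|\le c$.
\item Let $\hth$ be the fit to $N\ge0$ independent arm-$t$ units of the box, and $Z=\min(\|\hth-\theta^*\|,1)$. Then $\Prob(Z>s)\le Ce^{-c(N+1)s^2}$ for all $s>0$.
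\item Let $\Delta=(\hth-\theta^*)\ind\{\|\hth-\theta^*\|\le1\}$. Then $\|\E\Delta\|\le C/(N+1)$, and for every $x$ in the box,
\[
\bigl|\E F(\phi(x)^\top\hth\mid x)-F(\phi(x)^\top\theta^*\mid x)\bigr|\le C/(N+1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\alpha|y|/2\le\varrho_u(y)\le|y|$. Hence $\calL(\theta)\le\calL(0)$ implies $\int|\phi^\top\theta|\,d\nu\le1+2/\alpha$, and so $\|\theta\|\le C$ by equivalence of norms on polynomials. A minimizer $\theta^*$ therefore exists, is bounded, and satisfies $\Psi(\theta^*)=0$.

Put $g^*=\phi^\top\theta^*$. If $g^*$ took no value in $[2/A,1-2/A]$, it would lie on one side of this interval throughout the cube. Then $F(g^*(x)\mid x)-u$ would have a constant strict sign, contradicting the first coordinate of $\Psi(\theta^*)=0$. Since $g^*$ has a bounded gradient, there is thus a subcube of side $c$ on which $\phi^\top\theta\in[1/A,1-1/A]$ for all $\|\theta-\theta^*\|\le c$. For these $\theta$, $H(\theta)$ dominates $A^{-3}$ times the Lebesgue Gram matrix of $\phi$ on the subcube. The least eigenvalue of that matrix is bounded below, by compactness of the set of positions of the subcube. Uniqueness follows by convexity.

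(b) Let $N\ge1$, let $\calL_N$ be the average empirical loss, and let $s$ be at most the radius in (a). If $\|\hth-\theta^*\|>s$, convexity gives a point $\theta$ with $\|\theta-\theta^*\|=s$ and $\calL_N(\theta)\le\calL_N(\theta^*)$. By (a), $\calL(\theta)-\calL(\theta^*)\ge cs^2$, so
\[
\sup_{\|\theta-\theta^*\|\le s}\bigl|(\calL_N-\calL)(\theta)-(\calL_N-\calL)(\theta^*)\bigr|\ge cs^2 .
\]
Because $\varrho_u$ is $1$-Lipschitz, symmetrization and contraction bound the mean of the supremum by $Cs/\sqrt N$. Replacing one observation changes the supremum by at most $Cs/N$. The bounded differences inequality gives the claim when $s\ge C/\sqrt N$. Smaller $s$, larger $s$ and $N=0$ are covered by changing the constants, since $Z\le1$.

(c) Draw $N+1$ units. Let $\hth_+$ be the fit to all of them and $\hth_{-i}$ the fit without unit $i$. Suppose that unit $i$ has a nonzero residual under $\hth_+$. On the segment from $\hth_+$ to $\hth_{-i}$, the summed loss of the other units is at most its value at $\hth_+$, by convexity. Optimality of $\hth_+$ then forces the loss of unit $i$ to be at least its positive value at $\hth_+$. So the residual of unit $i$ does not vanish on the segment, and it has the same sign under both fits.

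Almost surely at most $K$ residuals under $\hth_+$ are zero. Indeed, given the covariates, any $K+1$ outcomes have a joint density, while their fitted values lie in a fixed subspace of dimension at most $K$. The optimality condition for $\hth_+$ reads $\sum_i\phi(X_i)z_i=0$, where $|z_i|\le1$ and $z_i=\ind\{Y_i\le\phi(X_i)^\top\hth_+\}-u$ whenever the residual is nonzero. Therefore
\[
\Bigl\|\sum_{i=1}^{N+1}\phi(X_i)\bigl(\ind\{Y_i\le\phi(X_i)^\top\hth_{-i}\}-u\bigr)\Bigr\|\le C\quad\text{almost surely}.
\]
Each summand has mean $\E\Psi(\hth)$, so $\|\E\Psi(\hth)\|\le C/(N+1)$. Since $f$ is Lipschitz and $F$ is bounded,
\begin{equation}
\label{eq:taylor}
F(\phi(x)^\top\hth\mid x)=F(g^*(x)\mid x)+f(g^*(x)\mid x)\,\phi(x)^\top\Delta+O(Z^2).
\end{equation}
Integrating against $\phi\,d\nu$ gives $\Psi(\hth)=H(\theta^*)\Delta+O(Z^2)$. By (b), $\E Z^2\le C/(N+1)$, and (a) yields the bound on $\E\Delta$. The last claim follows by taking expectations in \eqref{eq:taylor}.
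\end{proof}

\subsection{A fixed partition}

Let $g^*_{j,u}\in\calV_j$ equal the population minimizer on each box, and define
\[
e_{j,u}=g^*_{j,u}-Q_u,\qquad a_{j,u}(x)=p(x)\{F(g^*_{j,u}(x)\mid x)-u\}.
\]
The next lemma shows that the miscoverage of any partition $j$ is visible from any good partition $k$. Neither has to refine the other.

\begin{lemma}
\label{lem:geom}
For all partitions $j,k$ and $u\in\calU$:
\begin{enumerate}[(a)]
\item $\|a_{j,u}\|_2+\|e_{j,u}\|_2\le Cb_j$ and $\|e_{j,u}\|_\infty\le C\|Q_u-\Pi_jQ_u\|_\infty$;
\item $\|e_{j,u}\|_2\le C(\|\Pi_ka_{j,u}\|_2+b_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e$, $a$ and $Q$ without indices. Lemma~\ref{lem:box}(a) gives $|e|\le C$. Since $f\le A$ everywhere and $f\ge1/A$ within distance $1/A$ of $Q(x)$, we have pointwise $|a|\le C|e|$ and $ae\ge ce^2$. The equations $\Psi(\theta^*)=0$ say that $a$ is orthogonal to $\calV_j$.

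On each box $B$, therefore, $c\int_Be^2\le\int_Bae=\int_Ba(\Pi_jQ-Q)$. This gives $\|e\ind_B\|_2\le C\|(Q-\Pi_jQ)\ind_B\|_2$, and summing squares proves the first claim of (a). It also shows that the polynomial $g^*-\Pi_jQ$ has root mean square at most $C\|Q-\Pi_jQ\|_\infty$ on $B$. Equivalence of norms proves the second claim.

The projections $\Pi_j$ and $\Pi_k$ commute, because they are tensor products of projections onto nested one-dimensional spline spaces. Hence
\[
(I-\Pi_j)Q=\Pi_k(I-\Pi_j)Q+(I-\Pi_j)(I-\Pi_k)Q ,
\]
and
\[
c\|e\|_2^2\le\langle a,e\rangle=-\langle a,(I-\Pi_j)Q\rangle\le\|\Pi_ka\|_2\,\|(I-\Pi_j)Q\|_2+\|a\|_2\,b_k .
\]
Now $\|(I-\Pi_j)Q\|_2\le\|e\|_2$ because $g^*\in\calV_j$, and $\|a\|_2\le C\|e\|_2$. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We show that for every $x$,
\begin{equation}
\label{eq:fixedpoint}
R_x(\hC_j,P)\le C\Bigl(\sum_{u\in\calU}|e_{j,u}(x)|+\frac{m_j}n\Bigr).
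\end{equation}
The proposition then follows from Lemma~\ref{lem:geom}(a).

Condition on the numbers $N$ and $N'$ of arm-$t$ units that $\calD_5$ and $\calD_6$ have in the box of $x$, and put $\epsilon=(N+1)^{-1}+(N'+1)^{-1}$. The counts are binomial with success probability at least $1/(Am_j)$, so $\E\epsilon\le2Am_j/n$. It suffices to prove the conditional bound with $\epsilon$ in place of $m_j/n$. We may assume $N'+1\ge2/\alpha$, since otherwise $\epsilon>\alpha/2$ and the bound is trivial.

Fix $u$, use the notation of Lemma~\ref{lem:box}, and write $\hg=\phi^\top\hth$ and $\hs=\hs_u$. Given the fit, the calibration residuals have the continuous distribution function $G(s)=\int F(\hg(x')+s\mid x')\,d\nu(x')$. So $G(\hs)$ is a uniform order statistic, and
\[
|\E G(\hs)-u|\le\epsilon,\qquad \E\{G(\hs)-u\}^2\le C\epsilon .
\]
Define $G^*$ in the same way with $g^*$ in place of $\hg$. Then $\sup_s|G-G^*|\le CZ$ and $G^*(0)=u$. Monotonicity and the Hessian bound give $|G^*(s)-u|\ge c\min(|s|,1)$. Consequently $Z'_u:=Z+\min(|\hs|,1)$ satisfies $Z'_u\le C(Z+|G(\hs)-u|)$, and $\E (Z'_u)^2\le C\epsilon$.

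Put $\bar s=\hs\,\ind\{|\hs|\le1\}$. As in \eqref{eq:taylor}, for every $x'$ in the box,
\[
F(\hg(x')+\hs\mid x')=F(g^*(x')\mid x')+f(g^*(x')\mid x')\{\phi(x')^\top\Delta+\bar s\}+O\bigl((Z'_u)^2\bigr).
\]
Integrate against $\nu$ and take expectations. Since $\|\E\Delta\|\le C\epsilon$, we obtain $H_{11}(\theta^*)\,\E\bar s=O(\epsilon)$, and so $\E\bar s=O(\epsilon)$. The expansion at $x$ now gives
\begin{equation}
\label{eq:ends}
\begin{aligned}
\E F(\hg(x)+\hs\mid x)&=u+O(|e_{j,u}(x)|+\epsilon),\\
\E\{g^*(x)+\phi(x)^\top\Delta+\bar s\}&=Q_u(x)+O(|e_{j,u}(x)|+\epsilon).
\end{aligned}
\end{equation}

The two oracle endpoints lie in $[2/A,1-2/A]$ and are at least $(1-\alpha)/A$ apart. Consider the event $\sum_u(Z'_u+|e_{j,u}(x)|)\le c$ for a small $c$. On it, the endpoints of $\hC_j(x)$ do not cross, lie in $[0,1]$, and equal the truncated variables in the second line of \eqref{eq:ends}. Its complement has probability at most $C\{\epsilon+\sum_ue_{j,u}(x)^2\}$ by Markov's inequality. The coverage, the length, $e_{j,u}$ and the variables in \eqref{eq:ends} are all bounded by $C$. Subtracting \eqref{eq:ends} at the two levels therefore proves the conditional bound.
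\end{proof}

\subsection{The selection rule}

\begin{lemma}
\label{lem:stat}
There is $C_0=C_0(A,\alpha,d,r)\ge1$ such that, with probability at least $1-C/n$, for all $j,k\in\calJ$ and $u\in\calU$,
\[
S_{j,k,u}\le2\|\Pi_ka_{j,u}\|_2+C_0\Bigl(\frac{m_j}n+\sigma_k\Bigr),\qquad
\|\Pi_ka_{j,u}\|_2\le2S_{j,k,u}+C_0\Bigl(\frac{m_j}n+\sigma_k\Bigr).
\]
\end{lemma}

\begin{proof}
Since $|\calJ|\le(1+\log_2n)^d$, it is enough to treat one triple $(j,k,u)$ with failure probability $Cn^{-2}$. Put $\delta_j=m_j/n$, $\omega=(\log n/n)^{1/2}$ and $\omega_k=\{(m_k+\log n)/n\}^{1/2}$. Then $\sigma_k^2=\omega\omega_k$ and $\omega\le\sigma_k$.

\emph{Step 1: decomposition.} Fix $s\in\{1,2\}$. Let $\mathcal N$ be the vector of arm-$t$ counts of $\calD_s$ in the boxes of $j$. Call $\mathcal N$ good if every count is at least $n/(2Am_j)$. By Chernoff's bound and \eqref{eq:cand}, this fails with probability at most $m_j\exp\{-(\log n)^2/(8A)\}\le Cn^{-2}$. We have
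\[
\E(W^{(s)}\mid\calD_s)=\int p(x)\{F(\hg^{(s)}(x)\mid x)-u\}\Phi_k(x)\,dx .
\]
Let $\mu=\int a_{j,u}\Phi_k\,dx$, so that $\|\mu\|=\|\Pi_ka_{j,u}\|_2$. Write $W^{(s)}=\mu_s+\chi_s+\zeta_s$, where
\[
\mu_s=\E(W^{(s)}\mid\mathcal N),\qquad \chi_s=\E(W^{(s)}\mid\calD_s)-\mu_s,\qquad \zeta_s=W^{(s)}-\E(W^{(s)}\mid\calD_s).
\]
For good counts, Lemma~\ref{lem:box}(c) and Bessel's inequality give $\|\mu_s-\mu\|\le C\delta_j$.

\emph{Step 2: fitting noise.} Condition on a good $\mathcal N$. The fits in different boxes are then independent. Let $v$ be a unit vector and $\tilde v=v^\top\Phi_k$, so that $\|\tilde v\|_2=1$. Then $\langle v,\chi_s\rangle$ is the sum, over the boxes $B$ of $j$, of the centered versions of
\[
\int_B\tilde v\,p\,\{F(\hg^{(s)}\mid x)-F(g^*\mid x)\}\,dx .
\]
This variable is at most $CZ_B\,m_j^{-1/2}\|\tilde v\ind_B\|_2$ in absolute value, where $Z_B$ is the variable $Z$ of Lemma~\ref{lem:box} for the box $B$. By Lemma~\ref{lem:box}(b), $Z_B$ has sub-Gaussian norm at most $C(m_j/n)^{1/2}$. The centered summand thus has sub-Gaussian norm at most $C\|\tilde v\ind_B\|_2/\sqrt n$. By independence, $\langle v,\chi_s\rangle$ has sub-Gaussian norm at most $C/\sqrt n$.

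It follows that $|\langle v,\chi_s\rangle|\le C\omega$ outside an event of probability $Cn^{-2}$. The unit sphere of $\R^{Km_k}$ has a $1/2$-net with at most $5^{Km_k}$ points. A union bound over the net gives $\|\chi_s\|\le C\omega_k$ outside an event of probability $Cn^{-2}$.

\emph{Step 3: validation noise.} Given $\calD_s$, the vector $\zeta_s$ is a sum of $n$ i.i.d.\ centered vectors. Their norms are at most $C\sqrt{m_k}/n$, since $\|\Phi_k(x)\|^2\le Cm_k$. For unit $v$, $\mathrm{Var}\langle v,\zeta_s\rangle\le A/n$, and so $\E\|\zeta_s\|\le(AKm_k/n)^{1/2}$. Apply \eqref{eq:tal} with $y=2\log n$ to $\zeta_s$ and to $\langle v,\zeta_s\rangle$, and use $\sqrt{m_k}\log n\le\sqrt n$. This gives $\|\zeta_s\|\le C\omega_k$ and $|\langle v,\zeta_s\rangle|\le C\omega$ outside an event of probability $2n^{-2}$.

\emph{Step 4: the inner product.} Put $\pi_s=\chi_s+\zeta_s$. Steps 1--3 show that for each fixed vector $v$, with probability at least $1-Cn^{-2}$,
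\[
\|\mu_s-\mu\|\le C\delta_j,\qquad\|\pi_s\|\le C\omega_k,\qquad|\langle v,\pi_s\rangle|\le C\omega\|v\| .
\]
The pairs $(\calD_1,\calD_3)$ and $(\calD_2,\calD_4)$ are independent. We may therefore take $v=W^{(2)}$ for $s=1$ and $v=\mu_1$ for $s=2$. From
\[
\langle W^{(1)},W^{(2)}\rangle=\langle\mu_1,\mu_2\rangle+\langle\mu_1,\pi_2\rangle+\langle\pi_1,W^{(2)}\rangle
\]
we obtain
\[
\bigl|\langle W^{(1)},W^{(2)}\rangle-\|\mu\|^2\bigr|
\le C\bigl\{(\delta_j+\omega)(\|\mu\|+\delta_j)+\omega\omega_k\bigr\}
\le\tfrac12\|\mu\|^2+C(\delta_j^2+\sigma_k^2).
\]
Both inequalities follow by taking positive parts and square roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Part (i).} Given the training fold and $N'$, the residual of the new unit is exchangeable with the $N'$ calibration residuals in $B$, at each level $u$. By the choice of ranks, the new outcome falls strictly below the lower endpoint with probability at most $\alpha/2$. The same bound holds for falling strictly above the upper endpoint.

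\emph{Part (ii).} Put $\lambda_0=2C_0$, $\delta_j=m_j/n$ and $r_j=\sum_u\|e_{j,u}\|_2+\delta_j$. The index $\hj$ is independent of $(\calD_5,\calD_6)$. The coverage and length functions of $\hC$ are therefore mixtures of those of the $\hC_j$, with weights $\Prob(\hj=j)$. By the triangle inequality, \eqref{eq:fixedpoint} and $R\le2$,
\[
R(\hC,P)\le C\,\E\min(r_\hj,1).
\]
The exceptional event of Lemma~\ref{lem:stat} contributes at most $C/n$, which the right side of \eqref{eq:oracle} absorbs. We bound $r_\hj$ outside that event.

Lemmas~\ref{lem:stat} and~\ref{lem:geom}(a) give a constant $C_1$ such that for all $j,k\in\calJ$ and $u\in\calU$,
\begin{equation}
\label{eq:nofalse}
S_{j,k,u}-\lambda\sigma_k\le C_1(b_j+\delta_j)-\lambda\sigma_k/2 .
\end{equation}
Fix $j\in\calJ$. By \eqref{eq:nofalse} and the definition of $\hj$,
\[
\hb_\hj+\delta_\hj\le\hb_j+\delta_j\le C(b_j+\delta_j).
\]
Now examine $\hj$ at resolution $j$. Lemma~\ref{lem:geom}(b), Lemma~\ref{lem:stat} and the inequality $S_{\hj,j,u}\le\hb_\hj+\lambda\sigma_j$ give
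\[
\|e_{\hj,u}\|_2\le C\bigl(\|\Pi_ja_{\hj,u}\|_2+b_j\bigr)\le C\bigl(\hb_\hj+\delta_\hj+\lambda\sigma_j+b_j\bigr).
\]
Hence
\begin{equation}
\label{eq:anyj}
r_\hj\le C(b_j+\delta_j+\lambda\sigma_j)\qquad\text{for all }j\in\calJ .
\end{equation}

It remains to remove the surcharge for $j_0$. If $\lambda\sigma_{j_0}\le2C_1(b_{j_0}+\delta_{j_0})$, this follows from \eqref{eq:anyj}. Otherwise, since $\sigma_k\ge\sigma_{j_0}$ on $\calJ$, \eqref{eq:nofalse} shows that $\hb_{j_0}=0$. The default has the smallest penalty and wins ties, so $\hj=j_0$. Lemma~\ref{lem:geom}(a) then gives $r_\hj\le C(b_{j_0}+\delta_{j_0})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ite}]
Let $\cov_0$ and $\cov_1$ be the two coverage functions. In (a), unconfoundedness gives $\Prob(\tau_q\in I\mid X_q=x,T_q=1-t)=\cov_t(x)$, and $|I|=|\hC^{[t]}(x)|$ in that case. In (b), the union bound gives $\Prob(\tau_q\in I\mid X_q=x)\ge\cov_0(x)+\cov_1(x)-1$, and $|I|$ is at most the sum of the two lengths. For any function $h$, the Cauchy--Schwarz inequality gives $\E\{|h(X)|\mid X\in G\}\le\sqrt{A/\delta}\,\|h\|_2$. Apply this to the coverage errors, and with $G=[0,1]^d$ to the length errors.
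\end{proof}

From here on, constants may also depend on the exponent vectors and on $L$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Pi_j=\Pi^{(1)}\cdots\Pi^{(d)}$, where $\Pi^{(l)}$ acts on coordinate $l$. Each factor is bounded in the supremum norm by a constant depending on $r$, and it reproduces piecewise polynomials of degree $r$. Taylor's theorem gives $\|(I-\Pi^{(l)})Q_u\|_\infty\le C2^{-j_l\beta_l}$ if $\beta_l\le r+1$, and this term is zero if $\beta_l=\infty$. The identity $I-\Pi_j=\sum_l\Pi^{(1)}\cdots\Pi^{(l-1)}(I-\Pi^{(l)})$ then yields
\begin{equation}
\label{eq:approx}
b_j\le\sum_u\|Q_u-\Pi_jQ_u\|_\infty\le CM^{-\gamma}\qquad\text{for }j=j(\beta,M),\ P\in\calP(\beta).
\end{equation}
In part (i), read $\gamma'=\infty$. In both parts $m_{j_0}\le n^{1/(\gamma'+1)}$.

If $\gamma<1/2$, take $M=n^{1/(\gamma+1)}$. The exponent lies in $(2/3,1)$ and exceeds $1/(\gamma'+1)$. So for large $n$ we have $j=j(\beta,M)\in\calJ$ and $\lambda\sigma_j\le m_j/n$, even when $\lambda=\log n$. By \eqref{eq:oracle}, the risk is at most $C(M^{-\gamma}+M/n)=2C\rho_n(\gamma)$.

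If $1/2\le\gamma<\gamma'/2+1/4$, take $M=(n^2/\log n)^{1/(4\gamma+1)}$. Since $1/(\gamma'+1)<2/(4\gamma+1)\le2/3$, again $j(\beta,M)\in\calJ$ for large $n$. Here $M\log n/n^2=M^{-4\gamma}$, so $\sigma_j\le CM^{-\gamma}$. Also $M^{\gamma+1}\le n$, so $m_j/n\le M^{-\gamma}$. The risk is therefore $O(M^{-\gamma})$, which is the middle rate in \eqref{eq:psi}.

Finally, let $\beta$ be proportional to $\beta'$, with $\gamma\le\gamma'$. Then $\gamma/\beta_l=\gamma'/\beta'_l$, so $j_0=j(\beta,n^{1/(\gamma'+1)})$. By \eqref{eq:approx}, the first term in \eqref{eq:oracle} is $O(n^{-\gamma/(\gamma'+1)})$. This proves the third case and, for $\beta=\beta'$, the bound over $\calP(\beta')$. The choice $\lambda=\log n$ exceeds $\lambda_0$ for large $n$, and the constant in \eqref{eq:oracle} does not depend on $\lambda$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
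Intersecting the sets with $[0,1]$ preserves coverage and increases neither length nor distance from the oracle. So assume $\hC(x)\subset[0,1]$. We treat the random seed as part of the data.

\emph{Step 1: the laws.} Let $z=\sqrt\alpha/2$. The oracle interval of $f_0$ is $I_0=[z,1-z]$. Fix a smooth function $\kappa$, compactly supported in $(0,1)$, with $\kappa(1-y)=-\kappa(y)$ and $\kappa=1$ near $z$. For $|s|$ below a small constant, $f_s=f_0+s\kappa'$ is a density with the following properties. It is symmetric about $1/2$, it is at least $f_0/2$, and its slope on $(0,1/2)$ lies in $[2,6]$. Its oracle interval is $I_s=[z_s,1-z_s]$, where $z_s=(z^2-s/2)^{1/2}\ge z/2$. Note also that $\int_{I_0}\kappa'=-2$.

Let $M\ge1$, and let $m\in[2^{-d}M,M]$ be the number of boxes of $j=j(\beta,M)$. Fix a smooth function from $[0,1]$ to $[0,1]$ that vanishes near the endpoints and equals one on an interval of length $2^{-1/d}$. For a box $B$, let $\varphi_B$ be the product of its rescaled copies over the coordinates with $\beta_l<\infty$, extended by zero outside $B$. The set $B^\circ=\{\varphi_B=1\}$ has at least half the volume of $B$. For $\xi\in\{-1,1\}^m$ and a small constant $\varepsilon\in(0,1)$, put
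\[
\eta=\varepsilon M^{-\gamma},\qquad s_\xi=\eta\sum_B\xi_B\varphi_B .
\]
Let $P_\xi$ differ from $P_0$ only in that $Y(t)$ given $X=x$ has density $f_{s_\xi(x)}$.

These laws satisfy Assumption~\ref{ass:id}, and Assumption~\ref{ass:reg} for all $A$ above some $A_0(\alpha)$. The function $z_{s_\xi(x)}-z$ is smooth, and its $i$th derivative in $x_l$ is bounded by $C_i\eta2^{ij_l}$ for each $i\ge0$. Interpolating between $i=\lceil\beta_l\rceil-1$ and $i=\lceil\beta_l\rceil$ bounds the H\"older constant by $C\eta2^{j_l\beta_l}\le C\varepsilon$. Hence $P_\xi\in\calP(\beta)$ for all sufficiently small $\varepsilon$. The constants in Steps 2--5 do not depend on $\varepsilon$ or $M$, except in the final conclusions.

\emph{Step 2: small risk forces stable sets.} Let $h_s=f_s(z_s)\in[c,C]$. On $[0,1]$ we have $I_s=\{f_s\ge h_s\}$ and $|f_s(y)-h_s|\ge2\,\mathrm{dist}(y,\{z_s,1-z_s\})$. The set on which this distance is at most $w$ has measure at most $4w$. So for every measurable $E\subset[0,1]$,
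\[
h_s(|E|-|I_s|)-\Bigl\{\int_Ef_s-(1-\alpha)\Bigr\}=\int_{E\triangle I_s}|f_s-h_s|\ge\tfrac14|E\triangle I_s|^2 .
\]
Apply this to $E=\hC(x)$ and take expectations. Under $P_0$ and under each $P_\xi$,
\begin{equation}
\label{eq:np}
c\bigl\{|\cov(x)-(1-\alpha)|+\E|\hC(x)\triangle C^*(x)|^2\bigr\}\le\len(x)-\ell(x)+C\{1-\alpha-\cov(x)\}_+ .
\end{equation}
Define
\[
D(x)=|\hC(x)\triangle I_0|,\qquad \bar R=\max_\xi R^-(\hC,P_\xi),\qquad V=\max_\xi\int\E_\xi D(x)^2dx .
\]
Integrating \eqref{eq:np}, and using $|I_s\triangle I_0|\le C|s|$, we get
\begin{equation}
\label{eq:npint}
\max_\xi\|\cov_\xi-(1-\alpha)\|_1\le C\bar R,\qquad V\le C(\bar R+\eta^2),\qquad\int\E_0D^2dx\le CR^-(\hC,P_0).
\end{equation}

\emph{Step 3: changing one sign.} Fix $x\in B^\circ$. Consider a mixture of laws $P_\xi$ with $\xi_B=+1$ and another with $\xi_B=-1$. Let $\cov^\pm(x)$ be the corresponding averages of the coverage at $x$. Let $\Lambda^\pm$ be the likelihood ratios of the two mixed laws of the data with respect to a reference law. Write $\E_*$ and $\|\cdot\|_*$ for the expectation and the $L^2$ norm under the reference law. Then
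\[
\cov^+(x)-\cov^-(x)=\E_*\Bigl[(\Lambda^+-\Lambda^-)\Bigl\{\int_{\hC(x)}f_0-(1-\alpha)\Bigr\}\Bigr]+\eta\,\E_*\Bigl[(\Lambda^++\Lambda^-)\int_{\hC(x)}\kappa'\Bigr].
\]
The term in braces is at most $2D(x)$ in absolute value, and $|\int_{\hC(x)}\kappa'+2|\le CD(x)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:flip}
|\cov^+(x)-\cov^-(x)|\ge4\eta-C\|D(x)\|_*\bigl(\|\Lambda^+-\Lambda^-\|_*+\eta\|\Lambda^++\Lambda^-\|_*\bigr).
\end{equation}

\emph{Step 4: parts (i) and (iii).} Suppose $n\eta^2\le M$. Apply \eqref{eq:flip} to a single $\xi$ and the vector obtained by changing $\xi_B$, with $P_\xi$ as the reference. The $\chi^2$ divergence is at most $C\eta^2/M$ for one observation, and hence at most $Cn\eta^2/M$ for the sample. The right side of \eqref{eq:flip} is thus at least $4\eta-C\eta\{(1+n/M)\E_\xi D(x)^2\}^{1/2}$.

Integrate over $\bigcup_BB^\circ$, which has measure at least $1/2$, and average over uniform $\xi$. The left side becomes at most twice the average of $\|\cov_\xi-(1-\alpha)\|_1$. By \eqref{eq:npint},
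\begin{equation}
\label{eq:assouad}
\bar R\ge c\eta\bigl[1-C\{(1+n/M)V\}^{1/2}\bigr].
\end{equation}

For (i), take $M=n^{1/(\gamma+1)}$. Then $\eta=\varepsilon\rho_n(\gamma)$ and $n/M=1/\rho_n(\gamma)$, so $n\eta^2/M\to0$. Let $c_1$ be a small constant. Either $\bar R\ge c_1\rho_n(\gamma)$, or \eqref{eq:npint} makes the bracket in \eqref{eq:assouad} at least $1/2$ for large $n$. In both cases $\bar R\ge c\rho_n(\gamma)$.

For (iii), take $M=K_1n^{1/(2\gamma+1)}$ with $K_1\ge1$, so that $n\eta^2\le M$. The hypothesis gives $V=O(n^{-2\gamma/(2\gamma+1)})$, with a constant that does not depend on $K_1$. For large $K_1$ and $n$ the bracket is at least $1/2$, which proves (iii).

\emph{Step 5: part (ii).} The case $\gamma<1/2$ is part (i). For the other cases, apply \eqref{eq:flip} with reference law $P_0$ and with the uniform mixtures over all signs other than $\xi_B$. Let $\Lambda_\xi$ be the likelihood ratio of the data under $P_\xi$. Then
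\[
\E_0\Lambda_\xi\Lambda_{\xi'}=\Bigl(1+\vartheta\sum_B\xi_B\xi'_B\Bigr)^{6n},\qquad
\vartheta=\frac{\eta^2}2\int\varphi_B^2\,dx\int\frac{(\kappa')^2}{f_0}\,dy\le\frac{C\eta^2}m ,
\]
and $m\vartheta\le1$ for small $\varepsilon$. Let $\Sigma$ be a sum of $m-1$ independent uniform signs. For $0\le i\le6n$,
\[
\E(1+\vartheta+\vartheta\Sigma)^i\le\exp(6n\vartheta+18n^2\vartheta^2m)=:\Gamma .
\]
Therefore $\|\Lambda^\pm\|_*^2\le\Gamma$, and by the mean value theorem,
\begin{equation}
\label{eq:chi}
\|\Lambda^+-\Lambda^-\|_*^2=2\,\E\bigl\{(1+\vartheta+\vartheta\Sigma)^{6n}-(1-\vartheta+\vartheta\Sigma)^{6n}\bigr\}\le24n\vartheta\,\Gamma .
\end{equation}
Since $6n\vartheta\le1+36n^2\vartheta^2m$, we have $\Gamma\le\exp(1+C\varepsilon^4n^2M^{-4\gamma-1})$. Integrating \eqref{eq:flip} as in Step 4 and using \eqref{eq:npint} gives
\begin{equation}
\label{eq:mixture}
\bar R\ge c\eta\Bigl[1-C\Bigl\{R^-(\hC,P_0)\Bigl(1+\frac nM\Bigr)\exp\bigl(C\varepsilon^4n^2M^{-4\gamma-1}\bigr)\Bigr\}^{1/2}\Bigr].
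\end{equation}

If $\gamma\ge\gamma'/2+1/4$, take $M=K_1n^{1/(\gamma'+1)}$ with $K_1\ge1$. Then $n^2M^{-4\gamma-1}\le1$ and $\rho_n(\gamma')\,n/M=1/K_1$. The bracket in \eqref{eq:mixture} is at least $1/2$ for large $K_1$ and $n$, so $\bar R\ge cn^{-\gamma/(\gamma'+1)}$.

If $1/2\le\gamma<\gamma'/2+1/4$, take $M=(n^2/\log n)^{1/(4\gamma+1)}$. The exponential factor equals $n^{C\varepsilon^4}$. Because $2/(4\gamma+1)>1/(\gamma'+1)$, we have $\rho_n(\gamma')(1+n/M)=O(n^{-c_2})$ for some $c_2>0$ that depends only on $(\gamma,\gamma')$. Choose $\varepsilon$ with $C\varepsilon^4<c_2$. The bracket then tends to one, and $\bar R\ge cM^{-\gamma}=c\,\psi_n(\gamma,\gamma')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Choose $r$ so that all finite exponents are at most $r+1$. The minimax order follows from Proposition~\ref{prop:fixed}, from \eqref{eq:approx} with $M=n^{1/(\gamma+1)}$, and from Theorem~\ref{thm:lower}(i). If $\gamma<1/2$, Theorem~\ref{thm:upper}(ii) provides a procedure that is rate optimal over both classes. Conversely, a procedure that is rate optimal over $\calP(\beta')$ satisfies the hypothesis of Theorem~\ref{thm:lower}(ii), because $P_0\in\calP(\beta')$. For $\gamma\ge1/2$ the ratio $\psi_n(\gamma,\gamma')/\rho_n(\gamma)$ tends to infinity.
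\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
The upper bound follows from \eqref{eq:fixedpoint}, the supremum-norm bound in Lemma~\ref{lem:geom}(a), and \eqref{eq:approx}.

For the lower bound, use a single function $\varphi_B$, translated so that it equals one at $x$ and restricted to the cube. The two laws with perturbations $\pm\eta\varphi_B$ belong to $\calP(\beta)$. With $P_0$ as the reference, \eqref{eq:np} gives $\|D(x)\|_*^2=O(\rho_n(\gamma'))$. The calculation in \eqref{eq:chi} applies with $\Sigma=0$, $\vartheta\le C\eta^2/M$ and $\Gamma=e^{6n\vartheta}$. By \eqref{eq:flip}, one of the two laws has
\[
R_x\ge2\eta\Bigl[1-C\Bigl\{\rho_n(\gamma')\Bigl(1+\frac nM\Bigr)\exp\bigl(C\varepsilon^2nM^{-2\gamma-1}\bigr)\Bigr\}^{1/2}\Bigr].
\]
If $2\gamma\ge\gamma'$, take $M=K_1n^{1/(\gamma'+1)}$ with $K_1$ large. Otherwise take $M=(n/\log n)^{1/(2\gamma+1)}$ with $\varepsilon$ small. As in Step 5, the bracket is eventually at least $1/2$, and $\eta$ has the order of the stated minimum.
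\end{proof}

\end{document}
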